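# How Much Randomness Can Generalizable Reinforcement Learning Tolerate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A family of environments satisfies *Strong Proximity* if one policy is $\alpha$-optimal from every state of every environment. Malik, Li and Ravikumar showed that this condition, with a $\beta$-accurate value oracle for each environment, allows efficient generalization when the environments have common deterministic transitions. We determine how far their result extends to random transitions. Suppose the horizon is $H$, there are $A$ actions, and every deterministic policy has trajectory entropy at most $\sigma$. Then the minimax error after $n$ queries is asymptotically
$$\min\Big\{1,\ \frac{(\alpha+\beta)H\log A+\sigma}{\log n}\Big\},$$
including the leading constant. For $\beta=0$, the lower bound holds even if the learner may ask arbitrary yes/no questions about individual environments. If each transition slips with probability $k/H$, the query complexity is $(H/k)^{\Theta(k)}$, even with $\alpha=\beta=0$ and a linear benchmark. Finally, for $\alpha=\beta=0$, letting the agent consult its training simulators during deployment replaces $\sigma$ by the mutual information between the environment and the trajectory.

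## 1 Introduction

An agent trained by reinforcement learning (RL) is usually meant to act in environments other than the ones it practiced in. One hopes that if these environments are alike, and each is easy to solve, then a policy that works across them is easy to find.

Malik, Li and Ravikumar [MLR21] made this hope precise. They proved that it is not enough for the environments to share a policy that is optimal from the initial state. They then introduced Strong Proximity, which asks for a shared policy that is $\alpha$-optimal from *every* state. Under this condition, with value oracles of accuracy $\beta$, their algorithm reaches error $\epsilon+3(\alpha+\beta)H$ in polynomially many queries.

That guarantee needs common deterministic transitions, a restriction its authors single out as a main limitation. The definition of Strong Proximity does not mention determinism, and the restriction excludes even an actuator that occasionally slips. This leads to our question.

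> **How much randomness can the transitions contain before Strong Proximity stops being sufficient?**

**Our Contributions.** We give matching lower and upper bounds.

- *An entropy law.* The minimax error is asymptotically the expression in the abstract. Randomness and approximation error add at a fixed exchange rate. The upper bound allows transitions that are stochastic and that differ between environments.
- *A threshold for slips.* With $k$ expected slips per episode, the query complexity is $(H/k)^{\Theta(k)}$. It is polynomial for bounded $k$ and superpolynomial otherwise.
- *Hardness for every individual solver.* For $\beta=0$, our lower bounds allow any yes/no question about a single environment. No stronger single-environment oracle with polynomially long answers can avoid them.
- *An information law.* If the agent can query training simulators while deployed and $\alpha=\beta=0$, the error is asymptotically $\min\{1,\iota/\log n\}$. Here $\iota$ bounds the information that a trajectory carries about its environment.

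**Organization.** Section 2 covers earlier work and Section 3 sets up the problem. Section 4 states the results, and Section 5 discusses their limits. The proofs are in Appendices A, B and C.

## 2 Related Work

**Strong Proximity.** The closest work is [MLR21]. Besides the results above, it proves a lower bound of $\beta H/\log(50n)$ and leaves the dependence on $\alpha$ open. The case $\sigma=0$ of our law also answers that question. We borrow its idea of concealing a shared optimal path among paths that are optimal for single environments.

**Average Performance Setting.** Ghosh et al. [GRK+21] connect generalization to partial observability. Ye et al. [YCWD23] bound the number of training environments by a log covering number of the policy class, which grows with the state space. Our bounds do not involve the number of states.

**Policy Learning With Simulators.** Exponential lower bounds for a single MDP appear in [DKWY20, KLS25]. In our hard families with $\beta=0$, each MDP can be solved from any state with two queries.

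**Planning.** Lookahead with approximate terminal values [BT96], sparse sampling [KMN02] and sets of frequently visited states [KS02] are classical. Orseau et al. [OLLW18] allocate search effort according to node probabilities. Our algorithm combines these ideas. The new part is a potential argument showing that its variable lookahead depth attains the optimal constant.

**Information Theory.** The ratio of entropy to $\log n$ governs the missing mass of an i.i.d. sample [BKZ17]. Sample sizes exponential in a divergence occur in importance sampling [CD18]. These are one-step analogues of our two laws. To handle arbitrary questions, we adapt the information complexity proof for multiparty set disjointness [BJKS04].

## 3 Problem Formulation

**Notation & Preliminaries.** Logarithms are natural. All MDPs have horizon $H$, a common set $\mathcal A$ of $A\ge2$ actions, a common countable layered state space, and initial state $s_0$. The last transition leads to a fixed terminal state $s_H$. An MDP $M$ has transitions $\mathcal T_M$ and nonnegative rewards $R_M$, which sum to at most $1$ on every trajectory. We write $V_M^s(\pi)$ for the value of $\pi$ from $s$, and $V_M^\star,Q_M^\star$ for the optimal values.

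A *history* is a sequence $\tau=(s_0,a_0,\dots,s_h)$, of length $|\tau|=h$. It is *complete* if $h=H$. A policy maps histories to action distributions, and is *Markov* if it uses only the current state. State-action pairs have unit-norm features. A *linear* policy maximizes, at level $h$, the inner product of the features with a unit vector $\theta_h$.

### 3.1 Problem Settings

**Average Performance Setting.** The learner samples MDPs from an unknown distribution $\mathcal D$, makes $n$ queries, and outputs a policy $\hat\pi$. Let
$$J(\pi)=\mathbb E_{M\sim\mathcal D}\,V_M^{s_0}(\pi),\qquad J^\star=\sup_\pi J(\pi).$$
The learner's *error* is $J^\star-\mathbb E J(\hat\pi)$. In all our lower bounds, a Markov policy attains $J^\star$.

**Planning Setting.** The agent plays one episode in a fresh $M\sim\mathcal D$, in which it observes only states. It may spend its $n$ queries on training MDPs at any time, including during that episode. Its error is $J^\star$ minus its expected return.

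We use three query models, in increasing order of strength. The first two come from [MLR21].

**Weak Query Model (WQM).** The learner runs episodes from $s_0$. Each sampled MDP and each step costs one query.

**Strong Query Model (SQM).** Sampling is free. A query returns the reward and a random successor of any state-action pair in a sampled MDP.

**Arbitrary Query Model (AQM).** In addition to SQM queries, the learner may choose any $\{0,1\}$-valued function of MDPs and evaluate it on one sampled MDP, at unit cost.

### 3.2 Strong Proximity & Measures of Randomness

**Condition 1 (Strong Proximity [MLR21]).** $\mathcal D$ satisfies this condition with parameters $\xi_r,\xi_{tr},\alpha$ if:

(a) At each state-action pair, any two MDPs in its support have rewards within $\xi_r$ and transitions within total variation distance $\xi_{tr}$.

(b) Some deterministic Markov policy $\pi^\star$ has $V_M^s(\pi^\star)\ge V_M^\star(s)-\alpha$ for all $s$ and all $M$ in its support.

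Let $\tau_H$ be the complete history generated by a policy in $M\sim\mathcal D$. Taking suprema over deterministic policies, define
$$\sigma(\mathcal D)=\sup_\pi \mathrm{Ent}(\tau_H),\qquad \iota(\mathcal D)=\sup_\pi I(M;\tau_H),$$
where $\mathrm{Ent}$ is Shannon entropy. Always $\iota\le\sigma$. Common transitions give $\iota=0$, and common deterministic transitions give $\sigma=0$.

### 3.3 Tractability of Individual Optimization

Both of the following properties come from [MLR21]. We need only the exact version of the first.

**Property 1 (Strong Individual Optimization, SIO).** Each $M$ has a linear policy that is optimal from every state. Given $M$ and $s$, a known procedure uses polynomially many queries to return a linear policy optimal from $s$, along with its value.

**Property 2 (Weak Individual Optimization, WIO).** Given $M$ and $s$, an oracle returns $\widehat V_M^s\in[V_M^\star(s)-\beta,\,V_M^\star(s)]$.

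We count an oracle call as one query in every model. In our lower bounds the oracle can be implemented with two SQM queries. Throughout, $\Delta=\alpha+\beta\le1$, and $C$ is a sufficiently large absolute constant.

## 4 Main Results

Section 4.1 gives three lower bounds, and Section 4.2 matches each of them. The parameter $\ell>0$ plays the role of $\log n$, and $\eta\in(0,1/2]$ is a tolerance.

### 4.1 Lower Bounds

**Theorem 1.** *Let $\sigma\ge0$, and let $T\ge1$ be an integer with $H_0:=H-T-1\ge C\log(1/\eta)$. Consider any algorithm making $n$ queries under SQM, where $1\le n\le e^\ell(\eta/(AH))^C$. There is a $\mathcal D$ with $\sigma(\mathcal D)\le\sigma$, satisfying WIO with $\beta$ and Strong Proximity with $\xi_r=1/T$, $\xi_{tr}=0$ and $\alpha$, such that*
$$\mathbb EJ(\hat\pi)\le\eta\qquad\text{and}\qquad J^\star\ge\min\Big\{1,\frac{\Delta H_0\log A+\sigma}{\ell}\Big\}-\Delta-\eta .$$
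*If $\beta=0$, then $\mathcal D$ also satisfies SIO and the conclusion holds under AQM.*

The proof is in Appendix A.1. The features have dimension $2A+2$. Taking $T$ to be a small constant fraction of $H$ gives $\xi_r=O(1/H)$ with almost no loss.

Here is the idea. A common branch hides a few long action strings, each worth $\Delta$. The available entropy is spent on many rare branches. The learner has few queries per rare branch, so short strings suffice there, and enough of them fit to hide almost the whole unit of reward.

That construction puts all its randomness into one transition. The next one uses mild noise at many steps. Say that common transitions have *slip rate* $\rho\le1/2$ if each state-action pair has at most two successors, one of which has probability at least $1-\rho$.

**Theorem 2.** *Let $A=2$ and $C\le k\le H/2$. Consider any algorithm making at most $(H/k)^{k/20}$ queries under AQM. There is a $\mathcal D$ with slip rate $k/H$, satisfying SIO and Strong Proximity with $\xi_r=4/H$ and $\xi_{tr}=\alpha=0$, such that $\mathbb EJ(\hat\pi)\le1/8$, while one linear policy has value $1$ in every MDP.*

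The proof is in Appendix A.2. At $k=H/2$ the bound is exponential. Thus the intractability that [MLR21] proved under their weaker proximity condition returns under Strong Proximity once transitions may be coin flips.

One might attribute these bounds to the need to fix a policy before seeing the test trajectory. When transitions vary between environments, hardness remains without that requirement.

**Theorem 3.** *Let $\iota\ge0$, and let $T$ be as in Theorem 1. Consider any agent in the Planning Setting making at most $\eta e^\ell/4$ queries under AQM. There is a $\mathcal D$ with $\iota(\mathcal D)\le\iota$, satisfying SIO and Strong Proximity with $\xi_r=1/T$, $\xi_{tr}=\min\{1,\iota/\ell\}$ and $\alpha=0$, on which the agent's expected return is at most $\eta$ while $J^\star=\min\{1,\iota/\ell\}$.*

The proof is in Appendix A.3.

### 4.2 Upper Bounds

Our algorithm maintains a set $\mathcal C$ of histories at which it has committed to an action. Beyond $\mathcal C$ it explores uniformly and plans as deeply as its data permit. It therefore looks far ahead from likely histories, and less far from unlikely ones.

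For an episode in $M$, put
$$Y_h=\sum_{t<h}R_M(s_t,a_t)+\max\{0,\widehat V_M^{s_h}\}\in[0,1],\qquad \widehat V_M^{s_H}=0 .$$

> **Algorithm 1.** Inputs: $\ell$ and a batch size $n_0$.
>
> Start with $\mathcal C=\varnothing$ and repeat the following $H$ times. Each episode uses a fresh MDP, plays the stored actions on $\mathcal C$, and plays uniformly elsewhere.
>
> 1. Run $n_0$ episodes. Let $\mathcal E$ consist of the incomplete histories outside $\mathcal C$ that are visited at least $n_0e^{-\ell}/2$ times.
> 2. Run $n_0$ more episodes, recording every $Y_h$.
> 3. Process each $\tau\in\mathcal E$, longest first. A second-batch episode that moves from $\tau$ to $\tau'$ has target $\widehat F(\tau')$ if $\tau'\in\mathcal E$, and $Y_{|\tau'|}$ otherwise. Let $\widehat Q(\tau,a)$ be the average target of the episodes that play $a$ at $\tau$, or $0$ if there are none. Set $\widehat F(\tau)=\max_a\widehat Q(\tau,a)$ and store a maximizing action.
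> 4. Add $\mathcal E$ to $\mathcal C$.
>
> Return the stored actions on $\mathcal C$ and a fixed action elsewhere.

**Theorem 4.** *Let $\mathcal D$ satisfy WIO with $\beta$ and Strong Proximity with $\alpha$ and any $\xi_r,\xi_{tr}$. For a suitable $n_0$, Algorithm 1 makes at most $(1+\ell)e^\ell(AH/\eta)^C$ queries under WQM and has error at most*
$$\frac{\Delta H\log A+\sigma(\mathcal D)}{\ell}+\Delta+\eta .$$
*If $\xi_{tr}=0$, the same guarantee can be met by a Markov output policy.*

The proof is in Appendix B.1. The algorithm does not need to know $\alpha$, $\beta$ or $\sigma(\mathcal D)$.

The variable depth matters for the constant. A fixed depth and a fixed probability cutoff would split the budget as $\ell=\ell_1+\ell_2$, suggesting the bound $\Delta H\log A/\ell_1+\sigma/\ell_2$. Even for the best split, this can be twice as large as ours.

Let $\mathrm{err}(n)$ be the minimax error over all $\mathcal D$ that satisfy Strong Proximity with $\alpha$, WIO with $\beta$, and $\sigma(\mathcal D)\le\sigma$.

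**Corollary 1.** *Suppose $H\to\infty$, $\Delta\to0$ and $\log n/\log(AH)\to\infty$. Under WQM or SQM, and also under AQM when $\beta=0$,*
$$\mathrm{err}(n)=\min\Big\{1,\frac{(\alpha+\beta)H\log A+\sigma}{\log n}\Big\}+o(1).$$

To see this, take $T=1$ and $\eta=1/H$. Theorems 1 and 4 then both apply with $\ell=(1+o(1))\log n$.

The same theorems locate the boundary of tractability. For $\Delta\to0$, every fixed accuracy is attainable with polynomially many queries if and only if $\Delta H\log A+\sigma=O(\log(AH))$.

**Corollary 2.** *Let $A=2$, $\alpha=\beta=0$ and $C\le k\le H/2$, and fix $\epsilon\in(0,7/8)$. At slip rate $k/H$, the number of queries needed for error $\epsilon$ is $(H/k)^{\Theta(k)}$.*

The lower bound is Theorem 2. For the upper bound, the chain rule gives $\sigma(\mathcal D)\le k\log(eH/k)$. Apply Theorem 4 with $\eta=\epsilon/2$ and $\ell=2k\log(eH/k)/\epsilon$, and use $H\le(H/k)^k$.

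Finally, Theorem 3 is tight as well.

**Theorem 5.** *Under the assumptions of Theorem 4, there is an agent for the Planning Setting that makes at most $(1+\ell)e^\ell(AH/\eta)^C$ queries under SQM and has error at most*
$$\iota(\mathcal D)/\ell+(\alpha+2\beta)H+\eta .$$

The proof is in Appendix B.3. Consider $\alpha=\beta=0$ and the decomposition
$$\mathrm{Ent}(\tau_H)=\mathrm{Ent}(\tau_H\mid M)+I(M;\tau_H).$$
Access to simulators during deployment removes the cost of the first term and leaves the cost of the second.

## 5 Discussion

The positive result of [MLR21] extends to families with logarithmic trajectory entropy, and in the worst case it extends no further. Better solvers for individual environments do not move this boundary. Planning during deployment does move it, because the agent then pays only for the randomness that identifies the environment.

Our results have three limitations. When transitions vary, the policy in Theorem 4 depends on the history, and we do not know whether Markov policies attain the same constant. In the Planning Setting we determine the constant only for $\alpha=\beta=0$. We also do not treat meta RL, where the test environment itself may be queried.

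## A Lower Bound Proof Details

Let $\mathcal A=\{0,\dots,A-1\}$, fix an integer $w$, and put $K=A^w$. Each environment has a uniformly distributed *name* $v\in\mathcal A^w$. All three constructions use the following conventions.

**Payoffs.** The state records the level and all relevant actions and random outcomes so far. After $H-T$ steps, this record determines a payoff in $[0,1]$. The last $T$ steps pay it in equal parts, whatever the actions. Hence $\xi_r\le1/T$. One further state on the last level is never reached, and its reward in $[0,1/T]$ encodes $v$. So one SQM query reveals the name.

**Features.** Each state has a known type, *main* or *side*. The pair $(s,a)$ has features $(e_{\mathrm{type}(s),a},\cos\omega_s,\sin\omega_s)/\sqrt2\in\mathbb R^{2A+2}$, where the $e_{\cdot,\cdot}$ are standard basis vectors and the $\omega_s$ are fixed distinct angles. Any policy whose action depends only on level and type is linear. Indeed, take $\theta_h$ proportional to the sum of the two desired basis vectors.

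**Masks.** A mask is a uniformly random $f\in\mathcal A^w$. A *tag* $t\in\mathcal A^w$ *passes* in environment $v$ if $t_i\in\{v_i,f_i\}$ for all $i$. If a partial tag has not yet failed, continuing with either $v$ or $f$ makes it pass.

**Locks.** A lock has $B$ *cells*, indexed by action strings called *addresses*. One uniformly random cell is its *secret*. Independently, each cell $c$ has a uniform owner $o_c\in\mathcal A^w$ and a fair bit $b_c$. Put $X_{v,c}=1$ if $c$ is a secret, or if $v=o_c$ and $b_c=1$. Otherwise put $X_{v,c}=0$. A cell that is not a secret has $X_{v,c}=1$ for at most one $v$.

All masks and locks are independent and hidden. We bound the learner's value on average over them, so some realization satisfies the bound.

For Theorems 1 and 2, we reveal the transitions and the names of sampled MDPs for free. Sampling can then be treated as part of the learner's coins, as can the randomness of its output policy. We fix these coins and write $\Pi$ for the sequence of answers. The test environment's name is independent of the actions played, since states do not reveal it.

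We use two lemmas, proved in Appendices A.4 and A.5. In each, the hidden variables not mentioned are held fixed.

**Lemma 1.** *Consider $r$ locks with $B$ cells each. Suppose that one of the following holds:*

*(i) Environment $v$ depends on these locks only through the row $(X_{v,c})_c$, and each query concerns one environment and has at most $H+1$ possible answers.*

*(ii) Each query specifies at most $H$ cells, and its answer depends only on their columns in $X$ and on which of them are secrets.*

*After $n$ queries, the learner guesses each secret. The expected fraction of correct guesses is at most $1/B+6K\sqrt{nH/(rB)}$.*

**Lemma 2.** *Consider masks $(f_x)$ with weights $0\le\nu_x\le\nu$ that sum to at most $1$. Suppose each query has at most two possible answers. After $n$ queries, the learner chooses tags $(t_x)$. For an independent uniform $v$,*
$$\sum_x\nu_x\Pr(t_x\text{ passes }f_x\text{ in }v)\le K^{-1/3}+\sqrt{\nu n}.$$

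### A.1 Proof Of Theorem 1

**Construction Details.** Choose the least $w$ with $K\ge(4/\eta)^3$. Then $K\le64A/\eta^3$ and $w\le H_0$. Put $\kappa=\Delta H_0\log A$.

From $s_0$, every action leads to the main branch with probability $1-p$, and to each of $N$ side branches with probability $p/N$. This is followed by $H_0$ decision steps and $T$ payment steps, all deterministic. The parameters are as follows.

- If $e^{\ell-\kappa}<e/\eta$, take $p=N=1$. The main branch pays nothing.
- Otherwise take $N=\lfloor\eta e^{\ell-\kappa-1}\rfloor$ and $p=\min\{1,\sigma/(\ell-\kappa)\}$, replacing $p$ by $0$ if it is below $\eta$.

In both cases $N\ge\eta e^{\ell-\kappa}/(2e)$.

A *block* of $b$ decision steps has its own lock, with $B=A^{b-w-1}$ cells. Its actions consist of the address of a cell $c$, then a tag $t\in\mathcal A^w$, then one last action $a$. In environment $v$ the block contributes
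$$\alpha\,\mathbf 1[t=v\text{ or }X_{v,c}=1]+\beta\,\mathbf 1[c\text{ is a secret and }a=1]$$
to the payoff. The branches are filled as follows, and unused decision steps are ignored.

- In the second case above, the main branch has $m_0=\lfloor H_0\log A/\ell\rfloor$ blocks of length $\lfloor\ell/\log A\rfloor$. Here $\kappa/\ell-\Delta\le\Delta m_0\le1$ and $B\ge e^\ell/(A^2K)\ge K$.
- If $e^\kappa\ge A^2K^2$, each side branch has $m_1=\lfloor1/\Delta\rfloor$ blocks of length $\lfloor\Delta H_0\rfloor$. Here $1-\Delta\le\Delta m_1\le1$ and $B\ge e^\kappa/(A^2K)\ge K$.
- If $e^\kappa<A^2K^2$, side branch $x$ instead has a mask $f_x$. It pays $1$ if its first $w$ actions pass, and $0$ otherwise.

**Verifying the Entropy Bound.** The entropy is zero in the first case and when $p=0$. Otherwise it is at most
$$p\log(eN/p)\le p\log(eN/\eta)\le p(\ell-\kappa)\le\sigma .$$

**Verifying Strong Proximity.** In each block, let $\pi^\star$ play the symbols of the secret address, the all-zero tag, and the last action $1$. At a mask, let it play $f_x$. From any state, it collects $\Delta$ from every block not yet begun. In a partly played block it collects $\beta$ whenever any policy can, so it loses at most $\alpha$. At a mask it is optimal.

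In the first case, $J(\pi^\star)\ge1-\Delta$. In the second,
$$J(\pi^\star)\ge(1-p)\frac\kappa\ell+p-\Delta=\frac{\kappa+p(\ell-\kappa)}{\ell}-\Delta\ge\min\Big\{1,\frac{\kappa+\sigma}{\ell}\Big\}-\Delta-\eta .$$

**Verifying WIO and SIO.** Let $\pi_v$ play $v$ at tag positions and $0$ elsewhere. This policy is linear. In environment $v$, from any state, it collects every available $\alpha$ and passes a mask whenever that is still possible. Therefore
$$\widehat V_M^s=V_M^s(\pi_v)+\beta\cdot(\text{expected number of blocks not yet begun})$$
omits at most the $\beta$ of the current block, and is a valid oracle.

At $s_0$ this value is a known constant. Elsewhere, one query reads $v$ and a second reads the payment at the end of the path followed by $\pi_v$. For $\beta=0$, the same procedure verifies SIO.

**Bounding the Learner's Value.** Put $N_0=\eta e^\ell/(2eA^2K^2)$. The main branch, if it has any locks, has at least $N_0$ cells. The side branches together have at least $N_0$ cells or at least $N_0$ masks.

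If the learner misses the secret of a block, that block contributes at most $2\Delta/K$ on average over $v$. Apply Lemma 1 separately to the main locks and to the side locks. Use (i) when $\beta=0$, and (ii) under SQM when $\beta>0$. Since $\Delta m_0,\Delta m_1\le1$ and $B\ge K$, the expected payoff conditional on either type of branch is at most
$$3/K+6K\sqrt{nH/N_0}.$$
If the side branches have masks, Lemma 2 bounds their expected payoff by $K^{-1/3}+\sqrt{n/N_0}$. Both bounds are at most $\eta$ when $C$ is large enough. ∎

### A.2 Proof Of Theorem 2

**Construction Details.** Take $w=12$ and $L=\lfloor H/4\rfloor\ge H/5$. The first $L$ actions select a cell $c$ of a single lock. Each of the next $L$ steps ignores the action and appends an independent Bernoulli$(k/H)$ bit to the state. These bits form a string $x$, and each $x$ has its own mask $f_x$. The next $w$ actions form a tag.

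The payoff is $1$ if $X_{v,c}=1$ or the tag passes $f_x$, and $0$ otherwise. It is paid over the remaining $T=H-2L-12\ge H/4$ steps.

**Verifying Strong Proximity and SIO.** Playing $f_x$ at tag positions is optimal from every state of every environment, so $\alpha=0$. The linear policy that plays $v$ there is optimal from every state of environment $v$. Its value is $1$ before the tag begins, and can be read with one query afterwards. The linear policy that plays the secret address has value $1$ from $s_0$ in every environment.

**Bounding the Learner's Value.** Since $(H/k)^k\le e^{H/e}$, we have $n\le e^{H/50}$. By Lemma 1(i),
$$\Pr(X_{v,c}=1)\le 1/K+2^{-L}+6K\sqrt{nH2^{-L}}.$$
By a Chernoff bound, $x$ has fewer than $k/10$ ones with probability at most $e^{-k/40}$. Every other string has probability at most $(k/H)^{k/10}$. By Lemma 2, the tag passes with probability at most
$$e^{-k/40}+1/16+(k/H)^{k/40}.$$
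As $K=4096$ and $H\ge2k\ge2C$, the two bounds sum to at most $1/8$. ∎

### A.3 Proof Of Theorem 3

**Construction Details.** Choose $w$ as in Appendix A.1, and let $N=\lfloor e^\ell\rfloor$ and $p=\min\{1,\iota/\ell\}$. Draw masks $f_1,\dots,f_N$. Environments are indexed by a uniform pair $(x,v)\in\{1,\dots,N\}\times\mathcal A^w$.

Environment $(x,v)$ moves from $s_0$ to side branch $x$ with probability $p$, and to the main branch otherwise. Its branch $x$ pays $1$ if the first $w$ actions pass $f_x$. All its other payoffs are zero.

**Verifying the Conditions.** We have $\iota(\mathcal D)=p\log N\le\iota$. Playing $f_x$ in each branch $x$ is optimal everywhere, so $\alpha=0$ and $J^\star=p$. Playing $v$ verifies SIO as before.

**Bounding the Agent's Value.** The agent queries at most $n$ sampled environments. Unqueried samples reveal nothing, so we may draw these $n$ environments in advance, in order of first use. With probability at least $1-n/N$, none has the test environment's index $x$. On this event no answer depends on $f_x$, and the agent's tag is independent of $(f_x,v)$. By Lemma 2 with no queries, the expected return is at most $n/N+K^{-1/3}\le\eta$. ∎

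### A.4 Proof Of Lemma 1

Let $\mathsf h^2(P,P')=1-\sum_t\sqrt{P(t)P'(t)}$. The Hellinger distance $\mathsf h$ is a metric, its square is jointly convex, and $\mathsf h^2\le\mathrm{TV}\le\sqrt2\,\mathsf h$. We also use the following fact from [BJKS04]. If $b$ is a fair bit and $\Pi$ has conditional law $P_b$, then $\mathsf h^2(P_0,P_1)\le I(b;\Pi)$, with information measured in bits.

Let $P_u$ be the law of $\Pi$ given the vector of secrets $u$. Let $P_u^{+c}$ be its law when $c$ is made an additional secret, so that $P_u^{+c}=P_u$ if $c$ already is one. We first show that
$$\sum_c\mathsf h^2(P_u,P_u^{+c})\le4K^2nH.\tag{1}$$

Under (ii), the two runs agree until a query specifies $c$. The total variation distances therefore sum to at most $nH$, which gives (1).

Under (i), fix a non-secret cell $c$ and the owners of all other cells. For $S\subseteq\mathcal A^w$, let $P^S$ be the law of $\Pi$ when column $c$ is set to the indicator of $S$. The rows of $X$ are now independent, and each answer depends on one row. So $P^S(t)$ is a product over $v$ of factors depending only on $t$ and $\mathbf 1[v\in S]$.

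For disjoint $S,S'$, this gives $P^\varnothing(t)P^{S\cup S'}(t)=P^S(t)P^{S'}(t)$. Hence
$$\mathsf h(P^\varnothing,P^{S\cup S'})=\mathsf h(P^S,P^{S'})\le\mathsf h(P^\varnothing,P^S)+\mathsf h(P^\varnothing,P^{S'}).$$
Write $\mathsf h_v=\mathsf h(P^\varnothing,P^{\{v\}})$. It follows that $P^\varnothing$ and every $P^{\{v\}}$ lie within $2\sum_v\mathsf h_v$ of $P^{\mathcal A^w}$. The true conditional law is a mixture of $P^\varnothing$ and the $P^{\{v\}}$. Averaging over the other owners gives
$$\mathsf h^2(P_u,P_u^{+c})\le4K\,\mathbb E\sum_v\mathsf h_v^2\le4K^2I(b_c;\Pi\mid o),$$
where $o$ is the vector of all owners. The last step applies the quoted fact for each of the $K$ values of $o_c$. The bits $b_c$ are independent given $o$, so these informations sum to at most $n\log_2(H+1)\le nH$. This proves (1).

Now choose a lock uniformly, draw the secrets of the other locks, and draw independent uniform cells $z,z'$ of the chosen lock. Let $P_z$ be the law of $\Pi$ when its secret is $z$. We have $P_z^{+z'}=P_{z'}^{+z}$. The triangle inequality, Jensen's inequality and (1) give
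$$\mathbb E\,\mathsf h(P_z,P_{z'})\le2\sqrt{4K^2nH/(rB)}.$$
Under $P_{z'}$, the guess equals the independent cell $z$ with probability $1/B$. Under $P_z$, it therefore equals $z$ with probability at most $1/B+4\sqrt2K\sqrt{nH/(rB)}$. ∎

### A.5 Proof Of Lemma 2

A tag independent of $(f_x,v)$ passes with probability $(1-(1-1/A)^2)^w$. The base is $3/4$ for $A=2$ and is at most $2/A$ for $A\ge3$. In both cases it is at most $A^{-1/3}$.

By Pinsker's inequality, dependence on $\Pi$ adds at most $\sqrt{I(f_x;\Pi)/2}$. Since the masks are independent, $\sum_xI(f_x;\Pi)\le n\log2$. Cauchy–Schwarz now gives $\sum_x\nu_x\sqrt{I(f_x;\Pi)/2}\le\sqrt{\nu n}$. ∎

## B Upper Bound Proof Details

For a history $\tau$, put
$$q_M(\tau)=\prod_{t<|\tau|}\mathcal T_M(s_{t+1}\mid s_t,a_t),\qquad q(\tau)=\mathbb E_Mq_M(\tau),\qquad\lambda(\tau)=-\log q(\tau).$$
We consider only histories with $q(\tau)>0$. Given $\tau$, the posterior of $M$ has density $q_M(\tau)/q(\tau)$ with respect to $\mathcal D$, whatever the policy. The function $\lambda$ is nondecreasing along a trajectory, and $\mathbb E\lambda(\tau_H)\le\sigma(\mathcal D)$ for every deterministic policy.

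Let $U(\tau)=\mathbb E[Y_{|\tau|}\mid\tau]$. Let $W(\tau)$ be the largest conditional expectation of the whole episode's reward, over all policies continuing from $\tau$. Then $W\in[0,1]$, $W(s_0)=J^\star$, and $W=U$ on complete histories. On other histories, $W(\tau)=\max_a\mathbb E[W(\tau')\mid\tau,a]$.

Let $U^\star$ be defined like $U$, with exact optimal values in place of the oracle. No continuation beats $V_M^\star$, and $\pi^\star$ comes within $\alpha$ of it. So $U^\star-\alpha\le W\le U^\star$. Since $U^\star-\beta\le U\le U^\star$, we obtain
$$W-\beta\le U\le W+\alpha.\tag{2}$$

The set $\mathcal C$ is always closed under prefixes, because a parent is visited at least as often as its child. In a given round, let $\mu(\tau)$ be the probability that an exploration episode visits $\tau$. Set $\delta=\eta/(4H^3)$ and
$$n_0=\lceil C_1Ae^\ell\delta^{-2}(\ell+\log(AH/\eta))\rceil,$$
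where $C_1$ is a large absolute constant. This gives the query bound in Theorem 4.

**Lemma 3.** *In each round, with conditional probability at least $1-\eta/(2H)$, both of the following hold.*

*(a) Every incomplete $\tau\notin\mathcal C$ with $\mu(\tau)\ge e^{-\ell}$ belongs to $\mathcal E$.*

*(b) From any $\rho\in\mathcal E$, follow the stored actions to the first history $\rho'\notin\mathcal E$. Then $\mathbb E[W(\rho')\mid\rho]\ge W(\rho)-\Delta-2H^2\delta$.*

### B.1 Proof Of Theorem 4

Condition on a training run in which Lemma 3 holds in every round. The excluded runs add at most $\eta/2$ to the error.

Run $\hat\pi$ in a fresh MDP. For $0\le j\le H$, let $\rho_j$ be the first history on its trajectory that lies outside the set $\mathcal C$ obtained after $j$ rounds. Thus $\rho_0=s_0$. Either $\rho_{j+1}=\rho_j$, or $\rho_{j+1}$ is obtained from $\rho_j$ as in Lemma 3(b). Define
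$$\varphi_j=\max\{0,1-\lambda(\rho_j)/\ell\},\qquad\chi_j=\mathbf 1[\rho_j\text{ is incomplete}].$$
The weights $\varphi_j$ are nonincreasing, and $\varphi_0=1$. We track the potential $\varphi_jW(\rho_j)$.

Suppose $\rho_{j+1}$ is incomplete, and put $d_j=|\rho_{j+1}|-|\rho_j|$. In round $j+1$, exploration visits $\rho_{j+1}$ with probability $q(\rho_{j+1})A^{-d_j}$. By Lemma 3(a), this is less than $e^{-\ell}$. Hence, in all cases,
$$\chi_{j+1}\varphi_{j+1}\le\frac{(|\rho_{j+1}|-|\rho_j|)\log A}{\ell}.\tag{3}$$
In words, a short lookahead can end only at a history of small weight. Summing (3) gives
$$\sum_{j<H}\chi_j\varphi_j\le1+\frac{H\log A}{\ell}.\tag{4}$$

By Lemma 3(b) and $W\le1$,
$$\mathbb E[\varphi_{j+1}W(\rho_{j+1})\mid\rho_j]\ge\varphi_jW(\rho_j)-\Delta\chi_j\varphi_j-2H^2\delta-\mathbb E[\varphi_j-\varphi_{j+1}\mid\rho_j].$$
Take expectations and sum over $j$. Using (4) and $1-\varphi_H\le\lambda(\tau_H)/\ell$, we get
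$$\mathbb E[\varphi_HW(\rho_H)]\ge J^\star-\Delta-\frac{\Delta H\log A+\sigma(\mathcal D)}{\ell}-\frac\eta2.\tag{5}$$

If $\rho_H$ is incomplete, one of the $H$ length increments is zero, and (3) forces $\varphi_H=0$. So the left side of (5) is at most the expected reward earned on episodes that use only stored actions. This is at most $J(\hat\pi)$, which proves the error bound. Appendix C gives the conversion to a Markov policy. ∎

### B.2 Proof Of Lemma 3

Put $\zeta=e^{-\ell}$. Over incomplete histories, $\sum_\tau\mu(\tau)=H$. A Chernoff bound and a union bound show that (a) fails with probability at most $(H/\zeta)e^{-n_0\zeta/8}$.

An incomplete history with $\mu(\tau)<\zeta/12$ enters $\mathcal E$ with probability at most
$$(2e\mu(\tau)/\zeta)^{n_0\zeta/2}\le(2e\mu(\tau)/\zeta)\,2^{1-n_0\zeta/2}.$$
So, except with probability $(4eH/\zeta)2^{-n_0\zeta/2}$, every member of $\mathcal E$ has $\mu\ge\zeta/12$. Also $|\mathcal E|\le2H/\zeta$ always. Condition on a first batch with these properties.

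Define $F=U$ outside $\mathcal E$. On $\mathcal E$, define recursively
$$Q(\tau,a)=\mathbb E[F(\tau')\mid\tau,a],\qquad F(\tau)=\max_aQ(\tau,a).$$
These functions do not depend on the second batch. Replace $\widehat F$ by $F$ in the algorithm's targets. The resulting targets at $(\tau,a)$ are i.i.d. in $[0,1]$ with mean $Q(\tau,a)$.

There are at least $n_0\zeta/(24A)$ such targets, except with probability $e^{-n_0\zeta/(96A)}$. By Hoeffding's inequality, their average is then within $\delta$ of $Q(\tau,a)$, except with probability $2e^{-\delta^2n_0\zeta/(12A)}$. After a union bound over $\mathcal E\times\mathcal A$, our choice of $n_0$ makes the total failure probability at most $\eta/(2H)$.

On the success event, backward induction gives $|\widehat Q-Q|\le H\delta$. Each stored action therefore has $Q(\tau,a)\ge F(\tau)-2H\delta$, and so
$$\mathbb E[U(\rho')\mid\rho]\ge F(\rho)-2H^2\delta.$$
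Backward induction from (2) also gives $F(\rho)\ge W(\rho)-\beta$. Finally, $W(\rho')\ge U(\rho')-\alpha$ by (2). Together these prove (b). ∎

### B.3 Proof Of Theorem 5

In this subsection put
$$\delta=\frac{\eta}{16H},\qquad\zeta=\frac{\eta e^{-\ell-1}}{4H},\qquad m=\lceil\zeta^{-1}\log(4HA^H/\eta)\rceil.$$
Let $g_M(s,a)=V_M^\star(s)-Q_M^\star(s,a)$.

The agent samples $M_1,\dots,M_m$. At each visited state $s$, it estimates every $Q_{M_i}^\star(s,a)$ by the reward plus the average oracle value of $O(\delta^{-2}\log(mAH/\eta))$ fresh successors. It then plays an action minimizing
$$\max_i\Big(\max_{a'}\widehat Q_i(s,a')-\widehat Q_i(s,a)\Big).$$

With probability at least $1-\eta/4$, all the estimates lie in $[Q^\star-\beta-\delta,\,Q^\star+\delta]$. Every estimated gap is then within $\beta+2\delta$ of the true one. Since $g_{M_i}(s,\pi^\star(s))\le\alpha$, each action played satisfies
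$$\max_ig_{M_i}(s,a)\le\gamma:=\alpha+2\beta+4\delta.\tag{6}$$

Call a step *bad* if $g_M(s,a)>\gamma$ in the test MDP. Call a pair $(s,a)$ *risky* if $\Pr_{M\sim\mathcal D}(g_M(s,a)>\gamma)\ge\zeta$. Once its samples and random seeds are fixed, the agent is a deterministic policy independent of the test MDP. We bound three more events.

*A risky pair satisfying (6) is played.* A fixed risky pair satisfies (6) with probability at most $e^{-m\zeta}$. Any deterministic policy reaches $\tau$ with probability at most $q(\tau)$, and $\sum_{|\tau|<H}\sum_aq(\tau)\le HA^H$. So this event has probability at most $HA^He^{-m\zeta}\le\eta/4$.

*The ratio $q_M(\tau_h)/q(\tau_h)$ exceeds $e^{\ell+1}$ for some $h$.* Fix the agent's randomness, and let $p$ be the probability of this event. Decomposing by the first such $h$ shows that it has probability at most $pe^{-\ell-1}$ under the product of the marginals of $M$ and $\tau_H$. By data processing,
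$$\iota(\mathcal D)\ge p(\ell+1)+(1-p)\log(1-p)\ge p\ell.$$

*A bad step uses a pair that is not risky, while the ratio is at most $e^{\ell+1}$.* The ratio is the posterior density of $M$. So this event has probability at most $He^{\ell+1}\zeta=\eta/4$.

A bad step therefore occurs with probability at most $\iota(\mathcal D)/\ell+3\eta/4$. By telescoping, the agent's shortfall from $\mathbb E_MV_M^\star(s_0)\ge J^\star$ equals $\mathbb E\sum_hg_M(s_h,a_h)$. The steps before the first bad one contribute at most $\gamma H$. From that step on, the conditional expected contribution is at most $1$. The error is thus at most $\gamma H+\iota(\mathcal D)/\ell+3\eta/4$, as claimed. ∎

## C Auxiliary Proof Details

We prove the last sentence of Theorem 4. When $\xi_{tr}=0$, $J$ is the value in the single MDP with the common transitions and the averaged rewards.

Add an action *stop*, which ends the episode. Let $\pi^\dagger$ play the stored actions and stop on leaving $\mathcal C$. The end of Appendix B.1 shows that (5) is a lower bound on $J(\pi^\dagger)$.

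Let $d(s)$ be the probability that $\pi^\dagger$ visits $s$, and let $\bar\pi(\cdot\mid s)$ be its conditional action distribution there. The Markov policy $\bar\pi$ has the same state-action marginals as $\pi^\dagger$ [Put94, Theorem 5.5.1], and hence the same value. It always stops outside the set $S_{\mathcal C}$ of last states of histories in $\mathcal C$. This set has size at most $2H^2e^\ell$.

Run $\pi^\dagger$ for $n_1$ further episodes. Let $\tilde\pi$ be the empirical version of $\bar\pi$, which stops at unvisited states. The two agree outside $S_{\mathcal C}$. Given $N_s$ visits to $s$, their expected total variation distance at $s$ is at most $\sqrt{(A+1)/(N_s+1)}$. Moreover, $\mathbb E[1/(N_s+1)]\le1/(n_1d(s))$. Coupling the two policies until they first disagree gives
$$J(\bar\pi)-\mathbb EJ(\tilde\pi)\le\sum_{s\in S_{\mathcal C}}\sqrt{\frac{(A+1)d(s)}{n_1}}\le\sqrt{\frac{2(A+1)H^3e^\ell}{n_1}}.$$
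This is at most $\eta$ for $n_1=\lceil2(A+1)H^3e^\ell/\eta^2\rceil$. Rewards are nonnegative, so replacing *stop* by any action cannot lower the value. Running the whole procedure with $\eta/2$ in place of $\eta$ finishes the proof. ∎
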